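# Number of Robust Efficient Solutions Missed by the Worst-Case Counterpart of an Uncertain Multiobjective Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain multiobjective optimization problem (UMOP) with $m$ objectives and $p$ scenarios is often replaced by its objective-wise worst-case counterpart. We ask how many robust efficient solutions are lost in this way. Let $R$ be their number, and let $S$ be the number of efficient solutions of the counterpart. We consider finitely many decisions whose outcomes are drawn independently, each decision having its own arbitrary distribution. For two objectives we prove that
$$R\le S+e(S+1)^{p-1}(S+k)$$
with probability at least $1-e^{-k}$, whatever the distributions and the number of decisions. For $m$ objectives, $R$ is at most of order $S^{1+(p-1)\lfloor m/2\rfloor}$, and this exponent is optimal. If the decisions share one distribution and $m\le3$, a converse holds: up to constant factors in the counts and in the number of decisions, $\mathbb ES$ is the $p$-th root of $\mathbb ER$, for every dependence between the objectives. This root law fails for $m\ge4$. We also find the orders of the numbers of solutions reached by two weighted sum methods on a model problem.

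**2020 Math Subject Classifications:** 90C29; 90C17; 60D05

## 1 Introduction

Practical decisions are judged by several objectives, and the data in these objectives are seldom known exactly. Robust optimization [3] responds by guarding against the worst scenario. With one objective, the worst scenario is unambiguous. With $m\ge2$ objectives and $p$ scenarios, a decision has $p$ outcomes in $\mathbb R^m$, and there may be no worst one among them.

Ehrgott, Ide and Schöbel [13] therefore compare whole sets of outcomes, which leads to *robust efficient* solutions. A simpler approach, studied in [13, 19], maximizes each objective separately over the scenarios. The result is a deterministic multiobjective problem, the *objective-wise worst-case counterpart*.

Kumar, Mahato and Ghosh [18] propose a conjugate gradient method for this counterpart; see also [17]. They conclude that the uncertain problem then need not be solved directly. On problems with two or three objectives, they also compare their fronts with those obtained from weighted sums of the worst cases. This suggests asking what an ideal solver of either kind could return. How many robust efficient solutions does the counterpart miss, and how many more are lost by using weights?

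Earlier results are qualitative. In the absence of ties, the efficient solutions of the counterpart form a subset of the robust efficient ones. The inclusion can be strict, and it is an equality when the uncertainty is objective-wise [13]. Other scalarizations reach other subsets [6, 21]. For deterministic problems, the number of efficient solutions among $N$ random alternatives is a classical subject [2, 4]. One can apply that theory by treating each pair of an objective and a scenario as a separate objective, as in [8]. For independent, identically distributed entries this gives an upper bound of order $(\log N)^{mp-1}$, but no comparison with the counterpart.

We are not aware of an earlier quantitative relation between the two solution sets. We prove the following, under the sampling assumptions of Section 2.

- The number $S$ of solutions of the counterpart bounds the number $R$ of robust efficient solutions, with no knowledge of the distributions (Theorem 4.1). The exponent in this bound is optimal for all $m$ and $p$ (Theorem 4.2).
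- For identically distributed decisions and $m\le3$, the counterpart finds about $R^{1/p}$ solutions (Theorem 4.3). For $m\ge4$ we determine the two extreme exponents (Theorem 4.4).
- For independent entries, the true order of $\mathbb ER$ is $(\log N)^{p(m-1)}$, and we find the constant (Example 5.1).

Comparing a sample with its subsamples is an idea of Clarkson and Shor [11] and of Gärtner and Welzl [14]. It also underlies the a posteriori risk bounds of scenario optimization [9, 10], which Theorem 4.1 resembles in form. We combine it with known decompositions of the search region and with Bollobás's inequality.

Section 2 gives the model and the cited results, and Section 3 recalls the deterministic case. Section 4 proves the main theorems. Section 5 treats two test problems and makes the comparison with weighted sums. Section 6 concludes.

## 2 General concepts in uncertain multiobjective optimization

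We write $\langle p\rangle=\{1,\dots,p\}$. For $y,z\in\mathbb R^m$, the relations $y\leqq z$ and $y<z$ are componentwise, $y\vee z$ is the componentwise maximum, and ${\downarrow}z=\{y:y\leqq z\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $N$. Except in Section 3, we assume $m,p\ge2$. We put
$$d=\lfloor m/2\rfloor .$$

Let $D$ be a set of $N$ decisions, let $U^F=\{\omega_1,\dots,\omega_p\}$, and let $h:D\times U^F\to\mathbb R^m$. These data define a UMOP $P(U^F)$. The *outcomes* of $x$ form the set $h_U(x)=\{h(x,\omega_i):i\in\langle p\rangle\}$. The counterpart is
$$OWC_{P(U^F)}:\quad\min_{x\in D}F(x),\qquad F(x)=h(x,\omega_1)\vee\dots\vee h(x,\omega_p).$$

**Definition 2.1** (Ehrgott et al. [13]). A decision $x$ is *robust efficient* if no $y\ne x$ satisfies $h_U(y)\subset h_U(x)-(\mathbb R^m_{\geqq}\setminus\{0\})$.

Let $\mathcal R$ be the set of robust efficient decisions and $\mathcal S$ the efficient set of $OWC_{P(U^F)}$. Their sizes are $R$ and $S$. We make two assumptions.

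**(A1)** The $Np$ vectors $h(x,\omega_i)$ are independent, and the law $\mu_x$ of $h(x,\omega_i)$ does not depend on $i$.

**(A2)** Almost surely, $h_j(x,\omega_i)\ne h_j(y,\omega_{i'})$ for all $j,i,i'$ and all $x\ne y$.

Assumption (A1) describes, for example, a list of designs each of which is simulated $p$ times independently. The laws $\mu_x$ need not be related, and the objectives may be dependent in any way.

Under (A2), the weak, ordinary and strict forms of efficiency coincide, and
$$\begin{aligned}x\in\mathcal R&\iff\text{no }y\ne x\text{ has }h_U(y)\subset\textstyle\bigcup_i{\downarrow}h(x,\omega_i),\\ x\in\mathcal S&\iff\text{no }y\ne x\text{ has }h_U(y)\subset{\downarrow}F(x).\end{aligned}\tag{2.1}$$
In particular, $\mathcal S\subset\mathcal R$ and $1\le S\le R$.

**Remark 2.1.** Without an assumption such as (A1), $S$ does not bound $R$. Take $D=\langle N\rangle$, $U^F=\{-1,1\}$ and $h(x,\omega)=(\omega x,-\omega x)$. Distinct outcomes are incomparable, so $R=N$. But $F(x)=(x,x)$, so $S=1$.

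A *box* is a set $\{z:z<u\}$ with $u\in(\mathbb R\cup\{\infty\})^m$. Let $Y\subset\mathbb R^m$ be finite, with no two points agreeing in any coordinate. A box is *free* if it contains no point of $Y$. A free box is maximal exactly when each of its facets has a point of $Y$ in its relative interior. The *search region*
$$\Sigma(Y)=\{z:{\downarrow}z\cap Y=\emptyset\}$$
is the union of the maximal free boxes. It depends only on the nondominated points of $Y$.

**Theorem 2.1** ([5, 12, 15]; see [16]). *If $|Y|\le s$, there are at most $b(s)$ maximal free boxes, where*
$$b(s)=s+1\quad(m=2),\qquad b(s)=2s+1\quad(m=3),\qquad b(s)=C_m(s+1)^{d}\quad(m\ge4),$$
*and $C_m\ge1$ depends only on $m$.*

**Theorem 2.2** (Bollobás [7]). *Let $(X_l,Y_l)$ be finitely many pairs of finite sets such that $X_l\cap Y_{l'}=\emptyset$ if and only if $l=l'$. Then*
$$\sum_l\binom{|X_l|+|Y_l|}{|X_l|}^{-1}\le1 .$$

## 3 Number of efficient solutions in deterministic multiobjective optimization

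Let $\mu$ be a probability measure on $\mathbb R^m$ with continuous marginals. Put
$$v(z)=\mu({\downarrow}z),\qquad\phi(t)=\mu\{a:v(a)\le t\},\qquad\kappa(t)=\phi(t)/t .$$
The function $\phi$ is known as the Kendall distribution function of $\mu$.

If $p=1$ and every $\mu_x$ equals $\mu$, the expected number of efficient solutions is $N\int(1-v)^{N-1}d\mu$. If $\mu$ has independent coordinates, then $-\log v(a)$ has the Gamma law of shape $m$, and [2, 4]
$$\kappa(t)=\sum_{l=0}^{m-1}\frac{\log^l(1/t)}{l!}\quad(0<t\le1),\qquad N\int(1-v)^{N-1}d\mu\sim\frac{(\log N)^{m-1}}{(m-1)!}.\tag{3.1}$$

For general $\mu$ we need only the following fact.

**Lemma 3.1.** *Let $0<t<1$. If $v(a)\le t$, there is $z\geqq a$ with $v(z)=t$. Moreover, $\kappa(t)\ge1$.*

*Proof.* Since the marginals are continuous, so is $v$. For any $a$, the function $s\mapsto v(a+(s,\dots,s))$ is nondecreasing with limits $0$ and $1$, so it takes the value $t$. This proves the first claim. If $v(z)=t$, then ${\downarrow}z\subset\{v\le t\}$, so $\phi(t)\ge t$. ∎

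## 4 Number of solutions missed by $OWC_{P(U^F)}$

We begin with the step in which the power $p-1$ appears.

**Lemma 4.1.** *Let $\Sigma$ be a union of at most $b$ boxes, and let $a_1,\dots,a_p$ be independent with a common law. Then*
$$\mathbb P(a_1,\dots,a_p\in\Sigma)\le b^{p-1}\,\mathbb P(a_1\vee\dots\vee a_p\in\Sigma).$$

*Proof.* Split $\Sigma$ into at most $b$ disjoint Borel pieces, each contained in one of the boxes. Let $\pi_l$ be their probabilities. Boxes are closed under $\vee$. Hence the maximum lies in $\Sigma$ whenever all $p$ points fall in the same piece, which has probability $\sum_l\pi_l^p$. Hölder's inequality gives $(\sum_l\pi_l)^p\le b^{p-1}\sum_l\pi_l^p$. ∎

### 4.1 A bound for arbitrary distributions

**Theorem 4.1.** *Assume (A1) and (A2). For every integer $k\ge1$,*
$$\mathbb E\left[\frac{\binom{R-S}{k}}{b(S)^{k(p-1)}\binom{S+k}{k}}\right]\le1.\tag{4.1}$$
*Consequently, for every $\lambda\ge1$,*
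$$\mathbb P\big(R-S\ge\lambda\,b(S)^{p-1}(S+k)\big)\le\lambda^{-k}.\tag{4.2}$$

*Proof.* For $X\subset D$ with $|X|=k$, let $\mathcal S_X$ be the efficient set of the counterpart restricted to $D\setminus X$. Put
$$s_X=|\mathcal S_X|,\qquad\Sigma_X=\Sigma(F(D\setminus X))=\Sigma(F(\mathcal S_X)).$$
Consider the events
$$A_X=\{h_U(x)\subset\Sigma_X\text{ for all }x\in X\},\qquad B_X=\{F(x)\in\Sigma_X\text{ for all }x\in X\}.$$

*Step 1.* Condition on the outcomes of the decisions outside $X$. Then $s_X$ is fixed, and $\Sigma_X$ is a fixed union of at most $b(s_X)$ boxes. The decisions in $X$ remain independent, so we can apply Lemma 4.1 to each and multiply. The conditional probability of $A_X$ is therefore at most $b(s_X)^{k(p-1)}$ times that of $B_X$. Hence
$$\mathbb E\frac{\mathbf 1_{A_X}}{b(s_X)^{k(p-1)}\binom{s_X+k}{k}}\le\mathbb E\frac{\mathbf 1_{B_X}}{\binom{s_X+k}{k}}.\tag{4.3}$$

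*Step 2.* Fix all the outcomes. Suppose that $B_X$ holds, and let $X'\ne X$ be another $k$-set. Choose $x\in X\setminus X'$. Some $y\in\mathcal S_{X'}$, possibly $x$ itself, satisfies $F(y)\leqq F(x)$. Since $F(x)\in\Sigma_X$, this $y$ must belong to $X$. Thus $X\cap\mathcal S_{X'}\ne\emptyset$, whereas $X\cap\mathcal S_X=\emptyset$. Theorem 2.2, applied to the pairs $(X,\mathcal S_X)$ for which $B_X$ holds, gives
$$\sum_{|X|=k}\frac{\mathbf 1_{B_X}}{\binom{s_X+k}{k}}\le1.\tag{4.4}$$

*Step 3.* Suppose that $X\subset\mathcal R\setminus\mathcal S$. Removing inefficient decisions does not change the efficient set, so $s_X=S$. Moreover, $A_X$ holds. Otherwise $F(y)\leqq h(x,\omega_i)$ for some $x\in X$, $y\notin X$ and $i$. Then $h_U(y)\subset{\downarrow}h(x,\omega_i)$, which contradicts $x\in\mathcal R$.

There are $\binom{R-S}{k}$ such sets $X$. Summing (4.3) over all $k$-sets and using (4.4) proves (4.1).

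On the event in (4.2), each ratio $(R-S-i)/(S+k-i)$ with $0\le i<k$ is at least $\lambda b(S)^{p-1}$. The variable in (4.1) is then at least $\lambda^k$, and Markov's inequality gives (4.2). ∎

At any fixed confidence level, $R$ is thus at most a constant times $S^{1+(p-1)d}$. For $m\le3$ the exponent is $p$. Taking $m=2$ and $\lambda=e$ gives the bound in the abstract.

**Remark 4.1.** Step 3 uses only that $x\notin\mathcal S$ and $h_U(x)\subset\Sigma(F(\mathcal S))$. So (4.2) also bounds the number of decisions passing this test. Once the counterpart is solved, one can find all of $\mathcal R$ by pairwise comparisons among these decisions and those of $\mathcal S$.

**Remark 4.2.** Assumption (A1) can be relaxed. Suppose that different decisions are independent, and that the $p$ outcomes of $x$ have a joint density with respect to some $\mu_x^{\otimes p}$ with values in $[c_x,\theta c_x]$. Lemma 4.1 then gains a factor $\theta$, and Theorem 4.1 holds with $\theta b(S)^{p-1}$ in place of $b(S)^{p-1}$.

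For example, take any deterministic instance with $\|h(x,\omega_i)-h(x,\omega_1)\|_1\le\Delta$ for all $x$ and $i$. Add independent Laplace noise of scale $\sigma$ to every entry. The bound then holds with $\theta=e^{2(p-1)\Delta/\sigma}$.

### 4.2 Optimality of the exponent

**Theorem 4.2.** *Let $\nu=1+(p-1)d$. There is a sequence of instances satisfying (A1) and (A2) along which $S\to\infty$ and $R/S^{\nu}$ converges in probability to a positive constant. For $m\le3$ this constant is $(p-1)^{p-1}/p^p>1/(ep)$.*

*Proof.* Group the first $2d$ coordinates into $d$ pairs, and let $\ell\ge2$ be an integer. We use two kinds of decisions.

For $l\in\langle d\rangle$ and $s\in\langle\ell-1\rangle$, the *fixed* decision $(l,s)$ has a single possible outcome. Its $l$-th pair is $(s,-s)$. Its other coordinates are below $-\ell$, and all these other values are chosen distinct.

There are also $\lceil\ell^\nu/(p-1)\rceil$ *random* decisions $x$, with distinct labels $\epsilon_x\in(0,1)$. To generate an outcome of $x$, draw $c$ uniformly from $\langle\ell\rangle^d$ and let the $l$-th pair be $(c_l-\epsilon_x,\ \epsilon_x-c_l)$. If $m$ is odd, the last coordinate is $\epsilon_x$. Then (A1) and (A2) hold.

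Outcomes of different decisions are incomparable. For two fixed decisions with different $l$, each is larger in its own pair. In every other case, some pair of coordinates gives two distinct points of the line $z_1+z_2=0$. Hence every decision is robust efficient. Also, every decision whose $p$ outcomes coincide lies in $\mathcal S$.

Suppose instead that a random decision $x$ has two different draws $c$ and $c'$, say with $c_l<c_l'$. Then $c_l-\epsilon_x<c_l<c_l'-\epsilon_x$. The outcome of the fixed decision $(l,c_l)$ therefore lies below $F(x)$, and $x\notin\mathcal S$.

The $p$ draws coincide with probability $\ell^{-d(p-1)}$. So $S-d(\ell-1)$ is binomial with mean asymptotic to $\ell/(p-1)$. As $\ell\to\infty$,
$$S/\ell\to d+\frac1{p-1}\quad\text{in probability},\qquad R/\ell^\nu\to\frac1{p-1}.$$
Both claims follow. ∎

For $m=2$, fix $\lambda$ close to $1$ and then $k$ large in (4.2). For large $S$ the resulting bound on $R$ is asymptotic to $\lambda S^p$. Its leading constant is therefore optimal up to a factor $ep$.

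### 4.3 The root law for identically distributed decisions

The instances in Theorem 4.2 were designed to be bad. We now show that for $m\le3$ a loss of the same order occurs whenever the decisions are statistically alike.

From now on, every $\mu_x$ equals a measure $\mu$ with continuous marginals. We write $R_N$ and $S_N$ for the counts, with $N\ge2$, and put
$$q=\min\{p,d\}.$$
Note that $q=1$ exactly when $m\le3$.

Let $a_1,\dots,a_p$ be independent with law $\mu$, and define
$$V=\mu\Big(\bigcup_i{\downarrow}a_i\Big),\qquad W=v(a_1\vee\dots\vee a_p).$$
Let $T_N\in(0,1)$ be independent of these points, with $\mathbb P(T_N\ge t)=(1-t^p)^{N-1}$. Then $N\,\mathbb ET_N^p=1$. By (2.1),
$$\begin{aligned}\mathbb ER_N&=N\,\mathbb E(1-V^p)^{N-1}=N\,\mathbb P(V\le T_N),\\ \mathbb ES_N&=N\,\mathbb E(1-W^p)^{N-1}=N\,\mathbb P(W\le T_N).\end{aligned}\tag{4.5}$$

**Lemma 4.2.** *There is $C=C(m,p)$ such that, for $0<t<1$,*
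$$\phi(t/p)^p\le\mathbb P(V\le t)\le\phi(t)^p,\qquad t^p\kappa(t)\le\mathbb P(W\le t)\le C\,t^p\kappa(t)^q .$$

*Proof.* Let $Z=\max_iv(a_i)$. Then $\mathbb P(Z\le t)=\phi(t)^p$ and $Z\le V\le pZ$, which gives the bounds for $V$.

Given $a_1$ with $v(a_1)\le t$, Lemma 3.1 provides $z\geqq a_1$ with $v(z)=t$. With probability $t^{p-1}$ the other points all lie in ${\downarrow}z$, and then $W\le t$. Hence $\mathbb P(W\le t)\ge t^{p-1}\phi(t)$.

For the last bound we use the sampling argument of [11]. Let $Y$ be a finite set as in Theorem 2.1. Call a $p$-subset $B\subset Y$ *exposed* if $Y\cap{\downarrow}(\bigvee B)=B$. In that case $\bigvee B$ lies in a maximal free box of $Y\setminus B$. This box meets $Y$ exactly in $B$, so different exposed sets have different boxes. Its maximality is witnessed by at most $m$ points of $Y\setminus B$, one on each facet.

Keep each point of $Y$ independently with probability $1/2$. With probability at least $2^{-m-p}$, the witnesses are kept and all of $B$ is discarded. The box is then a maximal free box of the kept set. By Theorem 2.1, there are at most $2^{m+p}b(|Y|)$ exposed sets. There are also at most $|Y|^p$ of them. Their number is therefore at most $C'(1+|Y|)^q$, where $C'=C'(m,p)$.

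Now let $Y$ be a Poisson process whose intensity is $t^{-1}\mu$ restricted to $\Lambda=\{v\le t\}$. Then $|Y|$ is Poisson with mean $\kappa(t)\ge1$, so $\mathbb E(1+|Y|)^q\le C''\kappa(t)^q$ with $C''=C''(q)$. By the multivariate Mecke formula [20, Theorem 4.4], the expected number of exposed sets equals
$$\frac{t^{-p}}{p!}\int_{\Lambda^p}\exp\Big(-t^{-1}\mu\big(\Lambda\cap{\downarrow}(a_1\vee\dots\vee a_p)\big)\Big)\,d\mu^{\otimes p}.$$
If $W\le t$, all the $a_i$ lie in $\Lambda$ and the integrand is at least $e^{-1}$. Hence $\mathbb P(W\le t)\le e\,p!\,C'C''\,t^p\kappa(t)^q$. ∎

We call $\mu$ *doubling* if $\phi(2t)\le c_0\phi(t)$ for some $c_0$ and all $t>0$.

**Theorem 4.3.** *Let $L=2p^p$.*

*(i) There is $C=C(m,p)$ such that, for every $\mu$ and every $N\ge2$,*
$$\mathbb ER_{pN}\le p\,e^p\,(\mathbb ES_N)^p,\qquad(\mathbb ES_{LN})^{p/q}\le C\,\mathbb ER_N .$$

*(ii) Let $\mu$ be doubling and put $K_N=\kappa(N^{-1/p})$. Then*
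$$\mathbb ER_N\asymp K_N^p,\qquad K_N\lesssim\mathbb ES_N\lesssim K_N^q .$$
*Moreover, for every $\delta>0$ there is $C_\delta$, independent of $N$, such that*
$$\mathbb P\big(C_\delta^{-1}S_N^{p/q}\le R_N\le C_\delta S_N^{p}\big)\ge1-\delta .$$

*Proof.* (i) The functions $t^{p-1}$ and $\phi(t)$ are nondecreasing, so they are nonnegatively correlated under the law of $T_N$. Also $\mathbb P(T_N\ge N^{-1/p})\ge e^{-1}$. By (4.5) and Lemma 4.2,
$$\mathbb ES_N\ge N\,\mathbb E[T_N^{p-1}]\,\mathbb E\phi(T_N)\ge e^{-1}N^{1/p}\,\mathbb E\phi(T_N).$$
Since $pN-1\ge p(N-1)$, the variable $T_{pN}$ is stochastically smaller than the minimum of $p$ independent copies of $T_N$. Therefore
$$\mathbb ER_{pN}\le pN\,\mathbb E[\phi(T_{pN})^p]\le pN\,(\mathbb E\phi(T_N))^p\le p\,e^p(\mathbb ES_N)^p .$$

For the second inequality, put $M=LN$. The variable $MT_M^p$ has mean $1$. Lemma 4.2, followed by Jensen's inequality with this weight, gives
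$$\mathbb ES_M\le C\,\mathbb E[MT_M^p\,\kappa(T_M)^q]\le C\big(M\,\mathbb E[\phi(T_M)^p]\big)^{q/p}.$$
With $Z$ as in Lemma 4.2, we have $Z\ge V/p$, and so
$$\mathbb E[\phi(T_M)^p]=\mathbb E(1-Z^p)^{M-1}\le\mathbb E\,e^{-2(N-1)V^p}.$$
If $V^p\le1/2$, the last exponential is at most $(1-V^p)^{N-1}$. Otherwise it is at most $e^{-(N-1)}\le1/N$. Hence
$$M\,\mathbb E[\phi(T_M)^p]\le L(\mathbb ER_N+1)\le2L\,\mathbb ER_N,$$
which proves (i).

(ii) Put $t_N=N^{-1/p}$. Doubling gives $\phi(st_N)\le c_0\max\{1,s\}^{\log_2c_0}\phi(t_N)$. Moreover, $\mathbb P(T_N\ge st_N)\le e^{-s^p/2}$. Thus
$$\mathbb ER_N\le N\,\mathbb E[\phi(T_N)^p]\lesssim K_N^p,\qquad\mathbb ES_N\le CN\,\mathbb E[T_N^{p-q}\phi(T_N)^q]\lesssim K_N^q .$$
Markov's inequality turns these into upper bounds in probability.

For the lower bounds, fix $\eta\in(0,1)$. The number of decisions with $V\le\eta t_N$ is binomial. Its mean $g$ satisfies
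$$g\ge N\phi(\eta t_N/p)^p\ge c_\eta K_N^p,$$
where $c_\eta>0$ does not depend on $N$. Given its outcomes, such a decision fails to be robust efficient with probability at most $N(\eta t_N)^p=\eta^p$. The expected number of these failures is therefore at most $\eta^pg$. The inequalities of Chebyshev and Markov give
$$\mathbb P(R_N<g/4)\le4/g+4\eta^p .$$
If $g\ge\eta^{-p}$, the right side is at most $8\eta^p$. Otherwise $R_N\ge1>\eta^pg$. In both cases,
$$\mathbb P\big(R_N<\eta^pc_\eta K_N^p/4\big)\le8\eta^p .$$

The same argument applies to $S_N$, with $W$ in place of $V$. The mean is then at least $N(\eta t_N)^{p-1}\phi(\eta t_N)\ge c_\eta'K_N$. Choosing $\eta$ small gives the lower bounds, both in probability and in expectation. Together with the upper bounds, they prove (ii). ∎

**Remark 4.3.** Let $m\le3$. By (4.5), $\mathbb ER_N/N$ and $\mathbb ES_N/N$ are nonincreasing. Part (i) therefore implies, with no doubling assumption, that for any $f(N)=N^\alpha(\log N)^\beta$,
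$$\mathbb ER_N\asymp f(N)\iff\mathbb ES_N\asymp f(N)^{1/p}.$$

### 4.4 Four or more objectives

Both exponents in Theorem 4.3 are attained. In particular, the root law holds for all distributions if and only if $m\le3$.

**Theorem 4.4.** *For all $m,p\ge2$ there are two doubling measures for which $R_N=N$ almost surely. For the first, $\mathbb ES_N\asymp N^{1/p}$. For the second, $\mathbb ES_N\asymp N^{q/p}$.*

*Proof.* Both measures will be carried by sets of pairwise incomparable points. Then $R_N=N$, $\phi\equiv1$ and $K_N=N^{1/p}$. By Theorem 4.3(ii), only an upper bound for the first measure and a lower bound for the second remain to be proved. Let $u$ be uniform on $(0,1)$.

The first measure is the law of $(u,-u,u,\dots,u)$. Here $W$ is the range of the $p$ parameters, so $\mathbb P(W\le t)\le pt^{p-1}$. Hence $\mathbb ES_N\le pN\,\mathbb ET_N^{p-1}\le pN^{1/p}$.

For the second, choose $l\in\langle d\rangle$ uniformly and independently of $u$. Let the $l$-th pair of coordinates be $(u,-u)$, and let every other coordinate be $-1-u$. This measure is carried by $d$ segments.

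Suppose that $a_i$ lies on segment $i$ for each $i\le q$. Suppose also that the remaining points lie on segment $1$, with parameters within $t/2$ of that of $a_1$. Then ${\downarrow}(a_1\vee\dots\vee a_p)$ meets segment $1$ in a parameter interval of length at most $t$, and it meets every other segment in at most one point. Thus $\mathbb P(W\le t)\ge d^{-p}(t/2)^{p-q}$. By (4.5),
$$\mathbb ES_N\ge e^{-1}N\,\mathbb P(W\le N^{-1/p})\gtrsim N^{q/p}.\qquad∎$$

## 5 Results for test problems

We treat one problem with independent objectives and one with conflicting objectives.

**Example 5.1** (Independent objectives). *If $\mu$ has independent coordinates, then for all $m,p\ge2$,*
$$\mathbb ES_N\sim\frac{(\log N)^{m-1}}{(m-1)!},\qquad\mathbb ER_N\sim\frac{(\mathbb ES_N)^p}{p!\;p^{p(m-1)}}.$$

*Proof.* The vector $F(x)$ has independent coordinates, so the first formula follows from (3.1).

For the second, we may assume that $\mu$ is uniform on $[0,1]^m$. Then, componentwise, $-\log a_i=\log(1/v(a_i))\,\xi_i$, where $\xi_i$ is uniform on the unit simplex and independent of $v(a_i)$.

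Condition on $v(a_i)\le t$ for all $i$, and let $t\to0$. By (3.1), the ratios $v(a_i)/t$ converge in law to independent uniform variables on $[0,1]$. For $i\ne i'$,
$$\mu({\downarrow}a_i\cap{\downarrow}a_{i'})\le t^{\sum_j\max\{\xi_{ij},\xi_{i'j}\}}.$$
The exponent exceeds $1$ almost surely, so $(V-\sum_iv(a_i))/t\to0$ in probability. A sum of $p$ independent uniform variables is at most $1$ with probability $1/p!$. Hence
$$\psi(t):=t^{-p}\,\mathbb P(V\le t)\sim\kappa(t)^p/p!.$$

By (4.5), $\mathbb ER_N=\mathbb E\psi(\tau_N)$, where $\tau_N^p$ has the Beta$(2,N-1)$ law. Every moment of $|\log(N\tau_N^p)|$ is bounded in $N$, and $\psi\le\kappa^p$ by Lemma 4.2. Therefore $\mathbb ER_N\sim\kappa(N^{-1/p})^p/p!$, and (3.1) gives the result. ∎

We next compare with weighted sums. Let $S_N^{\rm ws}$ be the number of decisions that minimize $w^TF(x)$ for some nonzero $w\geqq0$. This is the benchmark used in [18]. Let $S_N^{\rm wp}$ be the corresponding number for $\max_iw^Th(x,\omega_i)$, the weighted sum method of [13].

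**Example 5.2** (Conflicting objectives). *Let $m\in\{2,3\}$, and let $\mu$ be uniform on the Euclidean unit ball. Each of the four expected counts has order $N^\alpha$, with $\alpha$ as in Table 1.*

**Table 1.** Growth exponents for the unit ball.

| Solutions counted | $\alpha$ | $m=p=2$ | $m=p=3$ |
|---|---|---|---|
| Robust efficient, $R_N$ | $\frac{m-1}{m}$ | $1/2$ | $2/3$ |
| Efficient for the counterpart, $S_N$ | $\frac{m-1}{mp}$ | $1/4$ | $2/9$ |
| Worst case of a weighted sum, $S_N^{\rm wp}$ | $\frac{m-1}{(m+1)p}$ | $1/6$ | $1/6$ |
| Weighted sum of worst cases, $S_N^{\rm ws}$ | $\frac{m-1}{2mp-m+1}$ | $1/7$ | $1/8$ |

*Proof.* The ball of radius $1-\|a\|$ about $a$ lies in the unit ball. So $v(a)\ge2^{-m}(1-\|a\|)^m$, and $\phi(t)\lesssim t^{1/m}$.

Conversely, let $a=-(1-\epsilon)w$, where $w$ is a unit vector with all $w_j\ge1/(2m)$. The part of the ball below $a$ lies in the simplex $\{z\leqq a:w^Tz\ge-1\}$, whose volume is $\epsilon^m/(m!\prod_jw_j)$. Hence $\phi(t)\asymp t^{1/m}$ on $(0,1)$.

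Theorem 4.3(ii) now gives the first two rows. The last two are proved in Appendix A. ∎

So even in this convex example, solving the counterpart without weights finds polynomially more solutions than either weighted sum method. It still finds only a vanishing fraction of the robust efficient ones.

## 6 Conclusion

For independently sampled outcomes, we bounded the number of robust efficient solutions by the number of solutions of the worst-case counterpart. The bound has the optimal exponent $1+(p-1)\lfloor m/2\rfloor$, and it can be evaluated as soon as the counterpart is solved. For identically distributed decisions with two or three objectives, the counterpart finds about the $p$-th root of the number of robust efficient solutions. From four objectives on, the exponent depends on the distribution.

These results concern finite decision sets and use independence between decisions, as Remark 2.1 shows some such assumption must. The best leading constant in Theorem 4.1 remains open, even for $m=2$.

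## Appendix A: Details for the weighted sum methods

We use a cap argument of the kind familiar from random polytopes [1]. Let $\Omega$ be the set of nonnegative unit vectors. For $w\in\Omega$ and a decision with outcomes $a_1,\dots,a_p$, define
$$\begin{aligned}\text{(wp)}\quad&G_w=1+\max_iw^Ta_i,&&\gamma=(m+1)p,\\ \text{(ws)}\quad&G_w=1+w^T(a_1\vee\dots\vee a_p),&&\gamma=2mp-m+1 .\end{aligned}$$
In each case we show that the expected number of decisions minimizing some $G_w$ has order $N^{(m-1)/\gamma}$.

**Dependence on the weight.** Since $\|a_i\|\le1$,
$$\|a_i+w\|^2\le2(1+w^Ta_i)\le2G_w.\tag{A.1}$$
Given $w'\in\Omega$, write $G_{w'}=1+w'^Tz$, where $z$ is one of the $a_i$ or their maximum. Then $1+w^Tz\le G_w$. Applying (A.1) coordinatewise gives $\|z+w\|^2\le2mG_w$. The identity
$$G_{w'}=1+w^Tz+(w'-w)^T(z+w)+\tfrac12\|w'-w\|^2$$
now shows that $w\mapsto\sqrt{G_w}$ is $\sqrt m$-Lipschitz.

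**Small values.** We claim that $\mathbb P(G_w\le r^2)\asymp\pi(w,r)$, uniformly for $w\in\Omega$ and bounded $r>0$, where
$$\pi(w,r)=r^{(m+1)p}\quad\text{(wp)},\qquad\pi(w,r)=r^{m+1}\prod_j\Big(\frac{r^2}{w_j+r}\Big)^{p-1}\quad\text{(ws)}.$$
By monotonicity it suffices to treat $r\le1$. The cap $\{a:1+w^Ta\le r^2\}$ has mass of order $r^{m+1}$, which settles case (wp).

In case (ws), suppose that $G_w\le r^2$. Then $a_1$ lies in this cap, and $w^T(a_1\vee\dots\vee a_p-a_i)\le r^2$ for every $i$. Together with (A.1), this gives $(w_j+r)|a_{ij}-a_{1j}|\le4r^2$ for all $i$ and $j$, and hence the upper estimate.

For the lower estimate, require
$$\|a_1+w\|\le\frac r2,\qquad\frac{r^2}4\le1-\|a_1\|^2\le\frac{r^2}2,\qquad|a_{ij}-a_{1j}|\le\frac{r^2}{12m(w_j+r)}.$$
These conditions imply $\|a_i\|\le1$ for all $i$, and $G_w\le3r^2/8+r^2/12\le r^2$. They define a set of volume of order $\pi(w,r)$.

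**Upper bound.** Let $r$ range over the numbers $2^l\le4\sqrt m$ with $l\in\mathbb Z$. Suppose that $x$ is optimal for $w_0$, and choose $r$ with $r/2<\sqrt{G_{w_0}(x)}\le r$. For every $w\in\Omega$ within $r/(4\sqrt m)$ of $w_0$, we have $\sqrt{G_w(x)}\le2r$ and $\sqrt{G_w(y)}>r/4$ for all $y\ne x$. These weights have surface measure of order $r^{m-1}$. The expected count is therefore at most a constant times
$$\int_\Omega\sum_rr^{1-m}\,N\pi(w,r)\,e^{-cN\pi(w,r)}\,dw$$
for some $c>0$.

Let $r_w$ solve $N\pi(w,r_w)=1$. The ratio $\pi(w,r)/r^{m+1}$ is nondecreasing in $r$. So the terms with $r\le r_w$ are at most $r^2r_w^{-m-1}$, and the other terms are at most a constant times $r^{1-m}$. The sum is thus at most a constant times $r_w^{1-m}$.

In case (wp), $r_w^{1-m}=N^{(m-1)/\gamma}$. In case (ws),
$$r_w^{1-m}\le N^{(m-1)/\gamma}\prod_jw_j^{-(p-1)(m-1)/\gamma}.$$
The product is integrable over $\Omega$ because $(p-1)(m-1)<\gamma$.

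**Lower bound.** Put $r=N^{-1/\gamma}$. Choose a number of weights of order $r^{1-m}$, at mutual distances greater than $3r$. Since $\pi(w,r)\gtrsim1/N$, the minimum of $G_w$ is at most $r^2$ with probability bounded away from zero, for each chosen $w$. By (A.1), no decision can satisfy $G_w\le r^2$ for two of these weights. The expected count is therefore at least a constant times $r^{1-m}=N^{(m-1)/\gamma}$. ∎
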